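# Testing High-Dimensional Expansion and Clusterability at the Square-Root Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** A higher-order cluster should be well connected through its edges, triangles and larger cliques at once. The standard way to express this is local spectral high-dimensional expansion. This paper determines the exponent in the query complexity of testing whether a bounded-degree complex consists of a few such clusters. First, a removal lemma is proved: if the links expand at all but a $\delta$ fraction of the vertices, then deleting an $O(\delta)$ fraction of the facets leaves a disjoint union of high-dimensional expanders. Then, Ramanujan complexes are shown to give a query lower bound with exponent arbitrarily close to $1/2$. Finally, two testers are given in every dimension $d\ge2$. One uses $O(\sqrt n)$ queries. The other uses $\tilde O(\sqrt n)$ queries and tolerates constant external conductance, which is known to be impossible for graph clusters.

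## 1 Introduction

### 1.1 Motivation

Higher-order clustering groups the vertices of a network by their triangles and cliques [BGL16]. Li, Yang and Li [LYL23] proposed to test in sublinear time whether such clusters exist. Their tester concerns triangles, and it assumes external conductance $O(1/\log n)$. They ask what happens when this logarithmic gap is removed, and how larger cliques can be handled.

For ordinary clusters, removing the gap costs a polynomial factor beyond $\sqrt n$ [CKK+18]. This paper shows that the cost disappears in every dimension $d\ge2$ when the clusters are local spectral high-dimensional expanders (HDXs). In this sense, higher-order clusters are easier to recognize than graph clusters.

The main difficulty is soundness. A tester only learns that *most* links expand, while the property requires that *all* of them do. In a graph, a bad region can be patched with an arbitrary expander. In a complex, deleting a bad vertex damages the neighboring links, and deleting those may start a cascade. We prove that the cascade stays small, with no assumption on the global structure of the input.

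### 1.2 Related Work

**Previous work on testing clusterability.** Testing graph expansion needs $\Omega(\sqrt n)$ queries [GR02], and $\tilde O(\sqrt n)$ suffice with a logarithmic gap, also for $k$ clusters [CS10, CPS15]. Distinguishing an expander from a graph with large parts of conductance $\phi$ needs $n^{1/2+\Omega(\phi)}$ queries [CKK+18, Theorem 5]; see also [PS26, Mel26].

The clusters of [LYL23] are colorful expanders. Strong local spectral expansion implies colorful expansion [KM17], so our clusters satisfy a stronger requirement, both in the accepted inputs and in the repaired ones. No result of [LYL23] is used below. We know of no earlier tester for local spectral expansion.

**Previous work on robustness of expansion.** Oppenheim [Opp18], following Garland [Gar73], derived global expansion from expansion of every link. Dinur and Meshulam [DM19] observed that this can fail when a few links are bad, and asked for stable versions. Kun [Kun16] showed that sofic approximations of Kazhdan groups are close to disjoint unions of expander graphs. That conclusion concerns the underlying graph, whereas a tester needs every link to be restored. Our removal lemma does this, and it extends expander pruning [SW19] to complexes. Its hierarchy of thresholds follows the fat-face arguments of [EK16, KM17]. The new ingredient is Lemma 2, which replaces global expansion by a count of time-ordered triangles.

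**Previous work on lower bounds.** The usual hard instances are random regular graphs, which have almost no triangles. Melissaris [Mel26] proved an $\Omega(\sqrt{n/\log n})$ bound for Cayley graphs. He couples with a tree, and bounds return probabilities arithmetically at short range and spectrally at long range. Our proof has the same outline, with a building in place of the tree and a discriminant bound as the arithmetic input.

### 1.3 Contributions

Let $\lambda\le c_d\gamma^{d-1}$. For triangles, $\lambda$ and $\gamma$ thus differ only by a constant factor.

1. **A removal lemma (Theorem 1).** If the vertices whose links are not $\lambda$-HDXs have measure $\delta$, then deleting facets of measure $O_d(\delta)$ leaves a disjoint union of $\gamma$-HDXs. The constants do not depend on the degree.
2. **A lower bound (Theorem 2).** Testing needs $\Omega(\sqrt{n/\log n})$ queries for $d=2$. For every $d$ and $\xi>0$ it needs $\Omega(n^{1/2-\xi})$ queries, at a suitable constant degree.
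3. **An $O(\sqrt n)$ tester (Theorem 3)** that distinguishes unions of $k$ $\lambda$-HDXs from complexes that are $\epsilon$-far from unions of $k$ $\gamma$-HDXs.
4. **An $\tilde O(\sqrt n)$ tester without the logarithmic gap (Theorem 4).** It tolerates external conductance $c\epsilon$, with $c$ independent of $n$ and $k$.

### 1.4 Organization of the paper

Section 2 fixes the definitions. Section 3 contains the removal lemma and the lower bound, Section 4 the testers, and Section 5 the remaining questions. Proofs of the lemmas are in Appendix A.

## 2 Preliminary and Problem Statement

### 2.1 Local spectral expansion

Let $X$ be a finite pure $d$-dimensional simplicial complex with positive probability weights on its facets. Let $(v_1,\dots,v_{d+1})$ be a random facet in uniformly random order. We write $\sigma+v$ for $\sigma\cup\{v\}$ and $\sigma-v$ for $\sigma\setminus\{v\}$.

- The *measure* of a family of faces of size $j$ is the probability that it contains $\{v_1,\dots,v_j\}$.
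- For $|\sigma|=j\le d$, $\pi_\sigma$ is the law of $v_{j+1}$ given $\{v_1,\dots,v_j\}=\sigma$. We put $\pi=\pi_\emptyset$.
- For $|\tau|=j\le d-1$, the *link graph* of $\tau$ is the weighted graph with bilinear form
$$e_\tau(f,g)=\mathbb E\big[f(v_{j+1})g(v_{j+2})\mid \{v_1,\dots,v_j\}=\tau\big].$$
Its random walk moves from $u$ according to $\pi_{\tau+u}$. The second largest eigenvalue of this walk is $\lambda(\tau)$.

Throughout, $\lambda\ge0$. If $\lambda(\tau)\le\lambda$, then
$$e_\tau(f,f)\le\pi_\tau(f)^2+\lambda\,\pi_\tau(f^2).\tag{1}$$

**Definition 1 (HDX).** $X$ is a *$\lambda$-HDX* if $\lambda(\tau)\le\lambda$ for all faces with $0\le|\tau|\le d-1$. A vertex $v$ is *$\lambda$-good* if this holds for all such faces containing $v$, that is, if the link of $v$ is a $\lambda$-HDX.

**Trickling down [Opp18].** Suppose that all link graphs are connected, including that of $\emptyset$, and that $\lambda(\tau)\le\lambda\le\frac1{2d}$ whenever $|\tau|=d-1$. Then $X$ is a $2\lambda$-HDX.

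**Lemma 1.** *Let $\lambda(\tau)\le\lambda$. Let $f,g$ take values in $[0,1]$, with $p=\pi_\tau(f)$ and $q=\pi_\tau(g)$.*

*(a) $e_\tau(f,g)\le2pq+\lambda(p+q)$.*

*(b) If $q>0$, then $e_\tau(f,f)\le 2(e_\tau(f,g)+\lambda)/q$.*

*(c) If $\pi_\tau(S)\le t/4$ and $\lambda\le t/4$, then $\pi_\tau\{u:\pi_{\tau+u}(S)>t\}\le4\lambda\pi_\tau(S)/t$.*

(See Appendix A.1.)

### 2.2 Testing higher-order clusterability on bounded-degree complexes

The input $X$ is a family of facets of size $d+1$ on $[n]$, with uniform weights. Its *degree* is at most $D$, meaning that each vertex lies in at most $D$ facets. Isolated vertices are allowed. A query at $v$ returns the facets containing $v$. If the facets are the $(d+1)$-cliques of a bounded-degree graph, as in [LYL23], such a query costs $O(1)$ neighbor queries. Both $d\ge2$ and $D$ are constants.

**Definition 2 (Distance).** A complex is *$(k,\lambda)$-clustered* if it has no isolated vertices and at most $k$ connected components, each a $\lambda$-HDX. Let $\operatorname{dist}_{k,\lambda}(X)$ be the least number of facet insertions and deletions, divided by $Dn$, that turn $X$ into a $(k,\lambda)$-clustered complex on $[n]$ of degree at most $2D$.

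The extra degree is used only to reattach deleted vertices.

**Definition 3 (Clusterability).** $X$ is *$(k,\lambda,\psi)$-clusterable* if $[n]$ has a partition into at most $k$ parts such that, for every part $P$:

- the facets inside $P$ cover $P$ and form a $\lambda$-HDX;
- the external conductance $\Pr[v_2\notin P\mid v_1\in P]$ is at most $\psi$.

At most a $d\psi$ fraction of the facets cross such a partition, and there are at most $Dn/(d+1)$ facets. Deleting the crossing ones gives
$$\operatorname{dist}_{k,\lambda}(X)\le\psi.\tag{2}$$
The testing problem is to accept $(k,\lambda,\psi)$-clusterable inputs and reject those with $\operatorname{dist}_{k,\gamma}(X)>\epsilon$, each with probability at least $2/3$. Here $0<\epsilon<1$.

## 3 Analysis of Structure and Lower Bound

### 3.1 A removal lemma for high-dimensional expansion

In this subsection the weights and degrees are arbitrary.

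**Theorem 1 (Removal Lemma).** *For every $d\ge2$ there are $c_d,C_d>0$ with the following property. Let $0<\gamma\le1/2$ and $\lambda\le c_d\gamma^{d-1}$. Let $X$ be a weighted pure $d$-dimensional complex in which every vertex outside a set $B$ is $\lambda$-good. Then $X$ has a pure subcomplex $Y$, possibly empty, that avoids $B$ and satisfies:*

1. *the facets outside $Y$ have measure at most $C_d\,\pi(B)$;*
2. *every connected component of $Y$, with the inherited facet weights, is a $\gamma$-HDX.*

The set $B$ may contain good vertices, so the theorem also repairs an HDX after adversarial vertex deletions. The first step is to bound cascades of vertices.

**Lemma 2 (Cascades are small).** *Let $0<b\le1$ and $\lambda\le(b/100)^2$, and suppose $\lambda(v)\le\lambda$ for all $v\notin B$. Let $w_1,\dots,w_m$ be distinct vertices such that every $w_i\notin B$ satisfies $\pi_{w_i}(\{w_1,\dots,w_{i-1}\})\ge b$. Then*
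$$\pi(\{w_1,\dots,w_m\})\le2000\,\pi(B)/b.$$
(See Appendix A.2.)

**The peeling process.** Put $\theta=\gamma/(6d)\le1/24$ and $\rho_j=(4d+4)^{j-d}$. Initially the vertices of $B$ are *marked*. After $r$ rounds, let $X_r$ consist of the faces that contain no marked face. For $\sigma\in X_r$ with $1\le|\sigma|=j\le d$, define two sets of vertices in its link in $X$:
$$A_r(\sigma)=\{v: v\text{ is marked}\},\qquad A'_r(\sigma)=\{v:\sigma+v\text{ contains a marked face of size}\ge2\}.$$
Call $\sigma$ *overloaded* if
$$\pi_\sigma(A_r(\sigma))>\rho_j/16\quad\text{(first kind)}\qquad\text{or}\qquad\pi_\sigma(A'_r(\sigma))>\rho_j\theta\quad\text{(second kind)}.$$
Round $r+1$ marks all inclusion-minimal overloaded faces, so every overloaded face disappears. Hence
$$\pi_\sigma\{v:\sigma+v\notin X_r\}\le1/8\qquad\text{for }\sigma\in X_{r+1},\ 1\le|\sigma|\le d.\tag{3}$$
The process stabilizes at a complex $Y$, called the *core*.

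**Lemma 3.** *Let $m_j$ be the measure of the marked faces of size $j$ at the end. If $c_d$ is small enough, then $m_1+\dots+m_d=O_d(\pi(B))$.* (See Appendix A.3.)

*Proof of Theorem 1.* Every facet outside the core $Y$ contains a marked face. These facets therefore have measure at most $2^{d+1}\sum_jm_j$, and Lemma 3 gives item 1. By (3), every nonempty face of $Y$ extends to a facet of $Y$, so $Y$ is pure.

Let $\tau\in Y$ with $1\le|\tau|\le d-1$, and let $U=\{u:\tau+u\in Y\}$. Let $e'$ be the restriction of $e_\tau$ to the pairs $uv$ with $\tau+u+v\in Y$. By (3), its degrees satisfy $\pi'(u)\ge\frac78\pi_\tau(u)$ on $U$.

No vertex of $U$ is marked, and no face $\tau+u$ is overloaded. So on $U\times U$ the matrix of $e_\tau-e'$ is nonnegative, with row sums at most $\theta\pi_\tau(u)$. We may assume $\lambda\le\theta$. For $f$ supported on $U$ with $\pi_\tau(f)=0$, inequality (1) gives
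$$e'(f,f)\le(\lambda+\theta)\pi_\tau(f^2)\le3\theta\,\pi'(f^2).$$
By the Courant–Fischer theorem, $e'$ has normalized second eigenvalue at most $3\theta<1$. In particular, the link graph of $\tau$ in $Y$ is connected.

For $|\tau|=d-1$, the form $e'$ is that link graph up to scaling. Thus
$$\lambda_Y(\tau)\le3\theta=\gamma/(2d)\qquad(|\tau|=d-1).\tag{4}$$
Trickling down in each component gives item 2. ∎

### 3.2 Compatibility of the core with the distance

Return to inputs of degree $D$, and fix $k,\lambda,\gamma$ with $\lambda,\gamma$ as in Theorem 1. Except in the lower bound, unspecified constants now depend only on $d$ and $D$.

A vertex is *defective* if it is isolated or not $\lambda$-good. One query decides this. Let $Y$ be the core obtained by taking for $B$ the non-isolated defective vertices. A vertex is *damaged* if it is isolated or lies in a facet outside $Y$. Write $\operatorname{def}(X)$ for the fraction of defective vertices, and $\operatorname{out}(X)$ for the fraction of vertices outside the $k$ largest components of $Y$.

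In a $\frac12$-HDX $Z$ of degree at most $2D$, the vertex and edge measures are within constant factors of uniform. So there is $\kappa>0$ such that every vector-valued $f$ with unweighted mean $\bar f$ satisfies
$$\sum_{uv\in Z}\|f(u)-f(v)\|^2\ge\kappa\sum_{u\in Z}\|f(u)-\bar f\|^2.\tag{5}$$
Applying this to the indicator vectors of a partition of the vertices of $Z$ gives
$$\#\{\text{vertices outside the largest part}\}\le(2/\kappa)\,\#\{\text{edges between parts}\}.\tag{6}$$

**Lemma 4.**

*(a) There are $O(\operatorname{def}(X)\,n)$ damaged vertices.*

*(b) $\operatorname{def}(X)+\operatorname{out}(X)=O(\operatorname{dist}_{k,\lambda}(X))$.*

*(c) If $\operatorname{out}(X)\le1/(dD+2)$, then $\operatorname{dist}_{k,\gamma}(X)=O(\operatorname{def}(X)+\operatorname{out}(X))$.*

(See Appendix A.4.)

### 3.3 Lower bound of testing high-dimensional expansion

**Theorem 2 (Lower Bound).** *For all $d\ge2$ and $\lambda,\xi>0$ there are $D$ and $\epsilon_0>0$ such that the following holds for every fixed $k$ and infinitely many $n$. Distinguishing $\lambda$-HDXs on $[n]$ from complexes with $\operatorname{dist}_{k,1/2}>\epsilon_0$ requires $\Omega(n^{1/2-\xi})$ queries, even on clique complexes of degree at most $D$. For $d=2$ the bound is $\Omega(\sqrt{n/\log n})$.*

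Fix a prime $N\ge d+1$ and a prime $q>N$ with $q^{-1/2}\le\min\{\lambda/2,1/(2d)\}$. Put
$$\Bbbk=\mathbb F_q(y),\qquad G=\mathrm{PGL}_N(\mathbb F_q((y))),\qquad K=\mathrm{PGL}_N(\mathbb F_q[[y]]).$$
The building $\mathcal B$ of $G$ is a clique complex on $G/K$, whose vertices have types in $\mathbb Z/N$. The type-preserving subgroup $G^+$ has index $N$. For $g\in K\operatorname{diag}(y^{a_1},\dots,y^{a_N})K$ with $a_1\ge\dots\ge a_N$, put $V(g)=\prod_{i<j}q^{a_i-a_j}$. We use two published facts.

- **The lattice** [CS98, LSV05]. There is a central division algebra $\mathcal A$ of degree $N$ over $\Bbbk$, and a group $\Gamma\le\mathcal A^\times/\Bbbk^\times\le G$ acting simply transitively on $G/K$. It is relatively compact at every place other than $y$. For each monic irreducible $p\ne y,1+y$, it lies in $\mathrm{PGL}_N(\mathcal O_p)$, and its reduction modulo $p$ contains $\mathrm{PSL}_N(\mathbb F_q[y]/p)$.
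- **The Ramanujan property** [LSV05, BR17]. Let $I$ be coprime to $y(1+y)$, and let $\Gamma(I)$ be the kernel of reduction modulo $I$. Every infinite-dimensional irreducible $K$-spherical subrepresentation of $L^2(\Gamma(I)\backslash G)$ is tempered. Its spherical function is therefore bounded by the Harish-Chandra function [CHH88], which is $O(V(g)^{-2/5})$ [Mac71].

**The instances.** Fix a monic irreducible $p_0\neq y,1+y$. The groups $\Gamma(p_0^j)\cap G^+$ are normal of finite index in $\Gamma$, and they have trivial intersection. Choose two of them, $\Gamma_2\le\Gamma_1$, such that nontrivial elements of $\Gamma_1$ move every vertex by distance at least $4$, and $h=[\Gamma_1:\Gamma_2]\ge2k$.

Let $p$ be a uniformly random monic irreducible of large degree $m$, and let $\ell=q^m$. The reduction of $\Gamma_i$ is normal and of bounded index in that of $\Gamma$, so it contains the simple group $\mathrm{PSL}_N(\mathbb F_\ell)$. Let $\Lambda_i\le\Gamma_i$ be the stabilizer of a point of $\mathbb P^{N-1}(\mathbb F_\ell)$. Its index in $\Gamma_i$ is $M=(\ell^N-1)/(\ell-1)$.

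Let $\mathcal B'$ be the subcomplex of $\mathcal B$ on the types $0,\dots,d$, and set
$$X_{\rm yes}=\Lambda_2\backslash\mathcal B',\qquad X_{\rm no}=h\text{ disjoint copies of }\Lambda_1\backslash\mathcal B'.$$
They have the same number $n=\Theta(M)$ of vertices, which does not depend on $p$.

**Lemma 5.** *Let $\Lambda\in\{\Lambda_1,\Lambda_2\}$, and let $x$ be Haar-random in $\Lambda\backslash G^+$. Uniformly over distinct vertices $a,b$ of $\mathcal B$,*
$$\Pr_{p,x}[\Lambda xa=\Lambda xb]=O\big(n^{-1+2\sqrt N/(N-1)}\big).$$
*For $N=3$ the probability is $O(\log n/n)$.* (See Appendix A.5.)

*Proof of Theorem 2.* By the displacement condition, both instances are clique complexes with the same vertex stars as $\mathcal B'$. Their degree $D$ depends only on $d,N,q$.

The link graph of a face of size $d-1$ is either complete bipartite or the containment graph between subspaces of two dimensions $0<a<b<c$ in $\mathbb F_q^c$. Its second eigenvalue is at most $q^{-1/2}$. All link graphs are connected, because buildings are gallery-connected. By trickling down, $X_{\rm yes}$ is a $\lambda$-HDX.

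Now take any $(k,\frac12)$-clustered complex of degree at most $2D$ on the vertices of $X_{\rm no}$. Partition each of its components according to the $h$ copies. The largest parts together hold at most $kn/h\le n/2$ vertices. By (6), $\Omega_{d,D}(n)$ edges join different copies, and each lies in an inserted facet. So $\operatorname{dist}_{k,1/2}(X_{\rm no})>\epsilon_0$ for some $\epsilon_0=\epsilon_0(d,D)>0$.

Label either instance by a uniformly random bijection with $[n]$. Fix a deterministic algorithm making $Q\le\sqrt n$ queries. We compare it with its run on the following *ideal oracle*. When a label not seen before is queried, the oracle opens a new copy of $\mathcal B'$ and assigns the label to a base vertex of uniformly random type. Each query reveals the star of the queried vertex in its copy, and newly revealed vertices receive uniformly random unused labels. The ideal run does not depend on $p$ or on the instance.

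Independently of the ideal run, map each opened copy to the real instance by $a\mapsto\Lambda xa$, using an independent Haar-random $x\in\Lambda\backslash G^+$. For $X_{\rm no}$, also choose the target component uniformly. These maps are isomorphisms on stars, and they send each base vertex to a uniformly random vertex.

The real labeling can be exposed lazily: a new queried label goes to a uniformly random unseen vertex, and a newly seen vertex gets a uniformly random unused label. Therefore the maps couple the real run to the ideal run until two revealed ideal vertices have the same image.

Condition on the ideal run, which reveals $O(Q)$ vertices. Two vertices in different copies have the same image with probability $O(1/n)$. For two vertices in the same copy, Lemma 5 applies. So each real transcript is within total variation distance $O(Q^2n^{-1+2\sqrt N/(N-1)})$ of the ideal one, and within $O(Q^2\log n/n)$ if $N=3$. Take $N$ with $\sqrt N/(N-1)\le\xi$, or $N=3$ when $d=2$. Yao's principle finishes the proof. ∎

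## 4 Algorithms for Testing Higher-order Clusterability

### 4.1 Design of the testers

By Lemma 4(c), there is $\eta=\Theta(\epsilon)$ such that
$$\operatorname{dist}_{k,\gamma}(X)>\epsilon\quad\Longrightarrow\quad\operatorname{def}(X)>\eta\ \text{ or }\ \operatorname{out}(X)>\eta.\tag{7}$$
Sampling detects the first case. For the second, both testers build a graph on sampled vertices, as in [CPS15], and join two samples when their random walks meet.

The *lazy walk* on a subcomplex crosses each incident edge of that subcomplex with probability $1/(2dD)$, and otherwise stays. Its transition matrix on $[n]$ is symmetric, with diagonal entries at least $1/2$. Below, each $C$ is a constant that is sufficiently large given the earlier choices.

**Algorithm 1 (Exact tester).** Set $s=\lceil Ck/\eta\rceil$ and $L=\lceil Cs\sqrt n\rceil$.

1. Sample $\lceil CsL\rceil$ uniform vertices. **Reject** if one is defective.
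2. Sample $s$ uniform vertices. From each, run one lazy walk of length $L$ on $X$.
3. Join two samples if their walks share a vertex. **Accept** if the resulting graph has at most $k$ components, and otherwise **reject**.

With constant external conductance, walks on $X$ leave their clusters quickly. The second tester therefore walks on $X_r$, for $r$ of order $\log\log n$.

**Algorithm 2 (Tolerant tester).** Set $\delta=\eta/C$ and
$$s=\lceil Ck\eta^{-1}\log(2k/\eta)\rceil,\quad m=\lceil Cs^2\sqrt n\rceil,\quad L=2\lceil C\log n\rceil,\quad r=\lceil C\log(sL/\delta)\rceil.$$

1. Sample $\lceil C/\delta\rceil$ uniform vertices. **Reject** if more than a $2\delta$ fraction are defective.
2. Sample $s$ uniform vertices. From each, run $m$ lazy walks of length $L$ on $X_r$, simulating the $r$ peeling rounds locally.
3. Join two samples if a walk from one shares a vertex with a walk from the other. **Accept** if the $k$ largest components contain at least $(1-\eta/2)s$ samples, and otherwise **reject**.

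### 4.2 Correctness and Running Time Analysis

**Theorem 3.** *Let $0<\gamma\le1/2$ and $\lambda\le c_d\gamma^{d-1}$. Algorithm 1 makes $O(k^2\epsilon^{-2}\sqrt n)$ queries. With probability at least $2/3$, it accepts if $X$ is $(k,\lambda)$-clustered and rejects if $\operatorname{dist}_{k,\gamma}(X)>\epsilon$.*

*Proof.* The number of queries is $O(sL)$.

*Completeness.* No vertex is defective. Condition on two samples lying in a given component, with $n_0$ vertices. Their walks are independent and stationary there. By (5), the transition matrix $P$ of the component has spectral gap $\kappa'=\Omega(1)$. Let $J$ count the pairs of times in $[L]^2$ at which the two walks are at the same vertex. Then $\mathbb EJ=L^2/n_0$ and
$$\mathbb EJ^2=\frac1{n_0^2}\sum_{t_1,t_2,t_1',t_2'}\operatorname{tr}P^{|t_1-t_2|+|t_1'-t_2'|}\le(\mathbb EJ)^2+\frac{4L^2}{\kappa'^2n_0}.$$
Hence $\Pr[J=0]\le4n/(\kappa'L)^2\le1/(100s^2)$. A union bound over the pairs of samples proves completeness.

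*Soundness.* Let $c$ be a small constant. If $\operatorname{def}(X)>c/(sL)$, Step 1 rejects with probability at least $0.99$. Otherwise (7) gives $\operatorname{out}(X)>\eta$. By Lemma 4(a) and stationarity, with probability at least $0.99$ no walk visits a damaged vertex. Each walk then stays in one component of $Y$.

While the samples have met at most $k$ components of $Y$, the next sample falls outside them with probability more than $\eta$. So with probability at least $0.99$ the samples meet $k+1$ components or a damaged vertex. The tester therefore rejects with probability at least $0.98$. ∎

Peeling may need many rounds to stabilize. The next lemma shows that a few rounds already separate the clusters almost perfectly. For a vector-valued function $f$ on the vertices, let
$$\mathcal E_r(f)=\mathbb E\big[\|f(v_1)-f(v_2)\|^2\,\mathbf 1[v_1v_2\in X_r]\big].$$

**Lemma 6 (Energy decay).** *For every $f_0$ and $r\geq 0$ there is a function $f_r$ with*
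$$\mathcal E_r(f_r)\le(3/4)^r\mathcal E_0(f_0)\qquad\text{and}\qquad\|f_r-f_0\|^2_{L^2(\pi)}\le14\,\mathcal E_0(f_0).$$
(See Appendix A.6.)

**Theorem 4.** *Let $0<\gamma\le1/2$ and $\lambda\le c_d\gamma^{d-1}$. There is $c=c(d,D)>0$ such that, with probability at least $2/3$, Algorithm 2 accepts if $\operatorname{dist}_{k,\lambda}(X)\le c\epsilon$ and rejects if $\operatorname{dist}_{k,\gamma}(X)>\epsilon$. By (2), it accepts in particular every $(k,\lambda,c\epsilon)$-clusterable input with this probability. Its query complexity and running time are $\sqrt n\,(k\epsilon^{-1}\log n)^{O(1)}$.*

*Proof.* The edges of $X_r$ at a vertex are determined by a ball of radius $O(r)$ around it. So a step costs $(dD)^{O(r)}$. There are $smL$ steps, and meetings are found by sorting. This gives the complexity.

Step 1 rejects with probability at least $0.99$ if $\operatorname{def}(X)>3\delta$. It passes with probability at least $0.99$ if $\operatorname{def}(X)\le\delta$. Assume from now on that $\operatorname{def}(X)\le3\delta$. All non-isolated vertices and all edges then have measure $\Theta(1/n)$.

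Assign orthonormal vectors to the components of $Y$. Let $f_0(v)$ be the vector of the component of $v$, and let $f_0=0$ outside $Y$. Theorem 1 gives $\mathcal E_0(f_0)=O(\delta)$. Let $f=f_r$ be given by Lemma 6, with $f=0$ on isolated vertices.

Call $v$ *clear* if $v\in Y$ and $\|f(v)-f_0(v)\|\le1/4$. All but $O(\delta n)$ vertices are clear. Clear vertices in different components of $Y$ have $f$-values at distance at least $\sqrt2-1/2>1/4$.

Let $(W_t)$ be the lazy walk on $X_r$ from a uniform start. The triangle inequality in $L^2$ and Markov's inequality give, for $t\le2L$,
$$\Pr\big[\|f(W_0)-f(W_t)\|>\tfrac1{4s}\big]\le p_r,\qquad\text{where }p_r=O\big(s^2L^2(3/4)^r\big).\tag{8}$$
The choice of $r$ ensures $p_r\le\delta$ and $s^2m^2(L+1)^2p_r/n\le0.01$.

*Soundness.* By (7), $\operatorname{out}(X)>\eta$. Let $P$ be the transition matrix. Independent walks from $u$ and $v$ coincide at times $t$ and $t'$ with probability $P^{t+t'}(u,v)$. Average over uniform $u,v$ and use (8). The probability that some joined pair has $f$-distance more than $1/(4s)$ is then at most $s^2m^2(L+1)^2p_r/n\le0.01$.

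Outside this event, $f$ varies by at most $1/4$ on each component of the sample graph. The clear samples of such a component thus lie in one component of $Y$. With probability at least $0.99$, at most $\eta s/4$ samples are not clear. Acceptance then requires $k$ samples whose components in $Y$ contain all but $3\eta s/4$ of the samples.

For any fixed $k$ indices, each other sample independently misses their components with probability more than $\eta$. By Chernoff's bound and a union bound, the required event has probability at most $s^ke^{-\Omega(\eta s)}\le0.01$.

*Completeness.* For small $c$, Lemma 4(b) gives $\operatorname{def}(X),\operatorname{out}(X)\le\delta$. Call $u\in Y$ *stable* if, with probability at least $7/8$, the walk from $u$ is in the $Y$-component of $u$ at $L/2$ or more of the times $1,\dots,L$. For each $t\le L$, (8) shows that $W_0$ and $W_t$ are clear and in the same component with probability $1-O(\delta)$. Two applications of Markov's inequality show that all but $O(\delta n)$ vertices are stable.

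Let $u,v$ be stable vertices of one component $Z$, which has $n_0$ vertices. As in [KPS13, PS26], observe the walk only when it is in $Z$. The resulting chain is symmetric, and its matrix dominates $P|_{Z\times Z}$ entrywise. It is therefore lazy and, by (5), has spectral gap $\Omega(1)$. After $L/2$ steps it is within $1/8$ of uniform in total variation.

Let $\nu_u$ be the law of the $(L/2)$-th return to $Z$, restricted to the event that this return occurs by time $L$. Then $\min(\nu_u,1/n_0)$ has mass at least $3/4$. Hence $\nu=\min(\nu_u,\nu_v,1/n_0)$ has mass at least $1/2$, and its normalization satisfies $\hat\nu\le2/n_0$.

With probability $1-O(1/m)$, the walks from $u$ and those from $v$ each supply $m'=\lceil m/4\rceil$ independent samples from $\hat\nu$. The number $J$ of equal pairs between the two lists satisfies
$$\mathbb EJ=m'^2\|\hat\nu\|_2^2,\qquad\operatorname{Var}J\le\mathbb EJ+2m'^3\|\hat\nu\|_3^3.$$
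So $\Pr[J=0]\le n/m'^2+4/m'$, and $u,v$ are joined with probability at least $1-1/(100s^2)$.

Finally, with probability at least $0.99$, all but $\eta s/2$ samples are stable and lie in the $k$ largest components of $Y$. The tester thus accepts with probability at least $0.97$. ∎

**Remark (triangles in graphs).** For $d=2$, peeling marks only vertices and edges, and the repair in Lemma 4(c) adds only nonadjacent twins. So if $X$ consists of the triangles of a graph, the repaired complex consists of the triangles of its own 1-skeleton. Declare the endpoints of edges in no triangle to be defective as well. Theorems 3 and 4 then hold for graphs under edge modifications, with target graphs in which every edge lies in a triangle.

## 5 Summary and Future Work

A complex whose links almost all expand is close to a disjoint union of exact high-dimensional expanders, and local peeling separates these clusters geometrically fast. As a result, clusterability into HDXs has query exponent $1/2$ in every dimension $d\ge2$, even at constant external conductance.

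Three questions remain:

- Can the condition $\lambda\le c_d\gamma^{d-1}$ be made linear for $d\ge3$?
- Does an $\Omega(\sqrt n)$ lower bound hold at a fixed degree?
- What is the exact complexity when the clusters are only colorful expanders? Our proofs use expansion of the links and do not cover that case.

## References

- [BGL16] A. Benson, D. Gleich, J. Leskovec. Higher-order organization of complex networks. *Science*, 2016.
- [BR17] A. I. Badulescu, Ph. Roche. Global Jacquet–Langlands correspondence for division algebras in characteristic $p$. *IMRN*, 2017.
- [CHH88] M. Cowling, U. Haagerup, R. Howe. Almost $L^2$ matrix coefficients. *J. Reine Angew. Math.*, 1988.
- [CKK+18] A. Chiplunkar, M. Kapralov, S. Khanna, A. Mousavifar, Y. Peres. Testing graph clusterability: algorithms and lower bounds. FOCS 2018; arXiv:1808.04807.
- [CPS15] A. Czumaj, P. Peng, C. Sohler. Testing cluster structure of graphs. STOC 2015.
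- [CS98] D. Cartwright, T. Steger. A family of $\tilde A_n$-groups. *Israel J. Math.*, 1998.
- [CS10] A. Czumaj, C. Sohler. Testing expansion in bounded-degree graphs. *Combin. Probab. Comput.*, 2010.
- [DM19] I. Dinur, R. Meshulam. Near coverings and cosystolic expansion. arXiv:1909.08507.
- [EK16] S. Evra, T. Kaufman. Bounded degree cosystolic expanders of every dimension. STOC 2016.
- [Gar73] H. Garland. $p$-adic curvature and the cohomology of discrete subgroups of $p$-adic groups. *Ann. of Math.*, 1973.
- [GR02] O. Goldreich, D. Ron. Property testing in bounded degree graphs. *Algorithmica*, 2002.
- [KM17] T. Kaufman, D. Mass. High dimensional random walks and colorful expansion. ITCS 2017.
- [KPS13] S. Kale, Y. Peres, C. Seshadhri. Noise tolerance of expanders and sublinear expansion reconstruction. *SIAM J. Comput.*, 2013.
- [Kun16] G. Kun. On sofic approximations of property (T) groups. arXiv:1606.04471.
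- [LSV05] A. Lubotzky, B. Samuels, U. Vishne. Explicit constructions of Ramanujan complexes of type $\tilde A_d$, §§3, 4, 6. *European J. Combin.*, 2005. See also their Ramanujan complexes of type $\tilde A_d$. *Israel J. Math.*, 2005.
- [LYL23] Y. Li, D. Yang, J. Li. Testing higher-order clusterability on graphs. arXiv, October 2023.
- [Mac71] I. G. Macdonald. *Spherical Functions on a Group of $p$-adic Type*. Ramanujan Institute, 1971.
- [Mel26] N. Melissaris. Testing expansion without connectivity via return probabilities. arXiv:2611.32677.
- [Opp18] I. Oppenheim. Local spectral expansion approach to high dimensional expanders, Part I. *Discrete Comput. Geom.*, 2018.
- [PS26] P. Peng, R. Shen. Testing for a large induced expander: sublinear algorithms and query lower bounds. arXiv:2611.04766.
- [SW19] T. Saranurak, D. Wang. Expander decomposition and pruning: faster, stronger, and simpler. SODA 2019.

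## Appendix A: Proofs

### A.1 Proof of Lemma 1

(a) We may assume $p,q>0$. For $h=qf+pg$, nonnegativity and (1) give
$$2pq\,e_\tau(f,g)\le e_\tau(h,h)\le4p^2q^2+2\lambda(q^2p+p^2q).$$

(b) The function $h=f-(p/q)g$ has mean zero. Hence
$$e_\tau(f,f)-2(p/q)e_\tau(f,g)\le e_\tau(h,h)\le\lambda(p+p^2/q)\le2\lambda/q.$$

(c) Let $H$ be the set in question. By (a),
$$t\,\pi_\tau(H)\le e_\tau(1_H,1_S)\le(t/2+t/4)\pi_\tau(H)+\lambda\pi_\tau(S).\qquad∎$$

### A.2 Proof of Lemma 2

Put $a=b/100$, so that $\lambda\le a^2\le a/100$. Let $S_i=\{w_1,\dots,w_i\}$ and $\beta=\pi(B)$. For real $t\in[0,m]$, define
$$s_t(w_i)=\int_{i-1}^i\mathbf 1[t>x]\,dx,$$
and let $s_t=0$ outside $S_m$. Thus $s_t$ interpolates the indicators of the sets $S_i$.

Give each vertex a *warning time*. For $u\in B$ let $t(u)=0$. For $u\notin B$ let
$$t(u)=\max\{t\in[0,m]:\pi_u(s_t)\le a\}.$$
Let $W=B\cup\{u:\pi_u(S_m)>a\}$ and $\omega=\pi(W)$. Then $S_m\subseteq W$. Outside $W$ we have $t(u)=m$, and on $W\setminus B$ we have $\pi_u(s_{t(u)})=a$.

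Write $(u,v,w)=(v_1,v_2,v_3)$, and put
$$Q=\mathbb E\,s_{t(u)}(w),\qquad P=\mathbb E\,s_{\min(t(u),t(v))}(w).$$
We prove three inequalities relating $P$, $Q$ and $\omega$.

*First inequality.* If $v\notin W$, then $\min(t(u),t(v))=t(u)$. So $Q\le P+\mathbb E_u\,e_u(1_W,s_{t(u)})$. Vertices $u\in B$ contribute zero to the last term. For the others, apply Lemma 1(a) and $s_{t(u)}\le1_W$. This gives
$$Q\le P+2(a+\lambda)\omega\le P+3a\omega.\tag{9}$$

*Second inequality.* Vertices $w\in B$ contribute at most $\beta$ to $P$. Condition on $w=w_i\notin B$, and let $F_x=\{u:t(u)>x\}$. Lemma 1(b) with $g=1_{S_{i-1}}$ bounds the conditional contribution by
$$\int_{i-1}^ie_w(1_{F_x},1_{F_x})\,dx\le\frac2b\Big(\mathbb E\big[s_{t(u)}(w)\,1_{S_{i-1}}(v)\mid w\big]+\lambda\Big).$$
If $s_{t(u)}(w_i)>0$, then $1_{S_{i-1}}\le s_{t(u)}$. Also, (1) in the link of $u$ gives
$$\mathbb E\big[s_{t(u)}(w)s_{t(u)}(v)\big]\le(a+\lambda)Q.$$
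Averaging over $w$ therefore yields
$$P\le\beta+\frac2b(a+\lambda)Q+\frac{2\lambda}b\omega\le\beta+\frac Q{40}+\frac{a\omega}{50}.$$
Together with (9), this gives
$$P\le1.1\beta+0.1a\omega.\tag{10}$$

*Third inequality.* In a triangle that meets $W$, some vertex of $W$ has the smallest warning time. By symmetry,
$$\omega/3\le\Pr[u\in W,\ t(v)\ge t(u),\ t(w)\ge t(u)].$$
For $u\in W\setminus B$, apply Lemma 1(b) in the link of $u$, with $f=\mathbf 1[t(\cdot)\ge t(u)]$ and $g=s_{t(u)}$. The mean of $g$ is $a$, and $f(v)g(w)\le s_{\min(t(u),t(v))}(w)$. Hence
$$\omega/3\le\beta+2P/a+2\lambda\omega/a.$$

Substituting (10) gives $\omega/3\le2.21\beta/a+0.22\,\omega$. So $\pi(S_m)\le\omega\le20\beta/a=2000\beta/b$. ∎

### A.3 Proof of Lemma 3

In this proof, implied constants depend only on $d$, and not on $c_d$. Put $\varepsilon_*=\lambda/\theta^{d-1}$, which is as small as we wish when $c_d$ is small. Put $m_*=m_2+\dots+m_d$ and $m_{d+1}=0$.

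For a face $\tau$ with $1\le|\tau|\le d-1$, consider the last round $r$, up to stabilization, at which $\tau$ belongs to $X_r$ and is not overloaded. Set $S_\tau=A_r(\tau)$ and $S'_\tau=A'_r(\tau)$. If there is no such round, let both sets be empty. If there is one, then $\tau$ avoids $B$, so $\lambda(\tau)\le\lambda$. For $|\tau|=j-1$,
$$\pi_\tau(S_\tau)\le\rho_{j-1}/16,\qquad\pi_\tau(S'_\tau)\le\rho_{j-1}\theta.\tag{11}$$
Averaging over $\tau=\{v_1,\dots,v_{j-1}\}$ gives
$$\mathbb E\,\pi_\tau(S_\tau)\le m_1,\qquad\mathbb E\,\pi_\tau(S'_\tau)\le2^dm_*.\tag{12}$$

Let $\sigma$ be a marked face of size $j\ge2$. It was a minimal overloaded face of some $X_r$. So for every $u\in\sigma$, the face $\tau=\sigma-u$ lay in $X_r$ and was not overloaded. Hence $A_r(\tau)\subseteq S_\tau$ and $A'_r(\tau)\subseteq S'_\tau$.

*Faces of the first kind.* Here $\pi_{\tau+u}(S_\tau)>\rho_j/16$. By (11), Lemma 1(c) applies with $t=\rho_j/16$. By (12), these faces have measure $O(\lambda m_1)$.

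*Faces of the second kind.* If $v\in A'_r(\sigma)$, then the marked face inside $\sigma+v$ contains $v$. Either it equals $\sigma+v$, or $v\in S'_{\sigma-u}$ for some $u\in\sigma$. So one of these $j+1$ events has $\pi_\sigma$-probability more than $t=\rho_j\theta/(d+1)$.

By Markov's inequality, the first event accounts for faces of measure at most $m_{j+1}/t$. Since $\rho_{j-1}\theta=t/4$, Lemma 1(c) and (12) show that the other events account for measure $O(\lambda m_*/\theta)$.

Altogether, for $2\le j\le d$,
$$m_j=O\big(\lambda m_1+\lambda m_*/\theta+m_{j+1}/\theta\big).$$
Descending from $j=d$ gives
$$m_*=O\big(\theta^{2-d}(\lambda m_1+\lambda m_*/\theta)\big)=O\big(\varepsilon_*(\theta m_1+m_*)\big).$$
For small $\varepsilon_*$ it follows that $m_*=O(\varepsilon_*\theta m_1)$.

*Vertices.* Let $B'$ consist of $B$ and the vertices marked for an overload of the second kind. At each of the latter, marked edges have conditional measure more than $\rho_1\theta$. Therefore
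$$\pi(B')\le\pi(B)+m_2/(\rho_1\theta)=\pi(B)+O(\varepsilon_*m_1).$$
List all marked vertices by round, breaking ties arbitrarily. Lemma 2 applies with the set $B'$ and $b=\rho_1/16$. It gives $m_1=O(\pi(B)+\varepsilon_*m_1)$. For small $\varepsilon_*$ we obtain $m_1=O(\pi(B))$, and hence $m_*=O(\pi(B))$. ∎

### A.4 Proof of Lemma 4

(a) If $X$ has $F>0$ facets, then $\pi(B)\le D|B|/((d+1)F)$. By Theorem 1, at most $C_dD|B|/(d+1)$ facets lie outside $Y$. Isolated vertices are defective.

(b) Suppose that $t$ modifications turn $X$ into a $(k,\lambda)$-clustered complex $X^*$ of degree at most $2D$. A vertex in no modified facet is not defective, so there are at most $(d+1)t$ defective vertices. By (a), all but $O(t)$ edges of $X^*$ are edges of $Y$.

Partition each component of $X^*$ by the components of $Y$, making the vertices outside $Y$ singletons. By (6), the largest parts contain all but $O(t)$ vertices. Only $O(t)$ vertices lie outside $Y$, so at most $k$ components of $Y$ cover all but $O(t)$ vertices.

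(c) Keep only the union $Z$ of the $k$ largest components of $Y$. This deletes $O((\operatorname{def}(X)+\operatorname{out}(X))n)$ facets. The 1-skeleton of $Z$ has degree at most $dD$, so the hypothesis gives an independent set $T$ in it of size $\operatorname{out}(X)n$.

Match each $v\in T$ with a distinct vertex $v'$ outside $Z$. For every facet of $Z$ containing $v$, insert its copy with $v'$ in place of $v$. No facet contains two vertices of $T$, so the degree is at most $2D$. At most $D|T|$ facets are inserted, and all of $[n]$ is covered.

Within a component, every new link graph arises from an old one by doubling some vertices, so it is connected. For a face of size $d-1$ the link graphs are unweighted. Let $A'$ and $A$ be the new and old adjacency matrices. Given $f$ on the new graph, let $F(u)$ be the sum of $f$ over the one or two copies of $u$. On the hyperplane $\sum_u\deg(u)F(u)=0$, inequality (4) gives
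$$f^{\top}A'f=F^{\top}AF\le\frac\gamma{2d}\sum_u\deg(u)F(u)^2\le\frac\gamma d\sum_{u'}\deg'(u')f(u')^2.$$
So the new second eigenvalue is at most $\gamma/d\le1/(2d)$. By trickling down, every component is a $\gamma$-HDX. ∎

### A.5 Proof of Lemma 5

Write $a=g_aK$ and $b=g_bK$, and let $g=g_a^{-1}g_b\notin K$. Since $[G:G^+]=N$ and Haar measure is right-invariant, it suffices to bound $\mathbb E_p\,c(g)$, where
$$c(g)=\Pr_{x\in\Lambda\backslash G}[\Lambda xgK=\Lambda xK].$$

*Long range.* Suppose $V(g)\ge\ell^{5(N-1)/2}$. On functions on $\Lambda\backslash G/K$, consider the Hecke operator $T_gf(x)=\int_Kf(xzg)\,dz$. Then $c(g)=\operatorname{tr}T_g/[\Gamma:\Lambda]$. The eigenvalues of $T_g$ are the values at $g$ of the spherical functions that occur in $L^2(\Lambda\backslash G)$.

The group $\Lambda$ contains $\Gamma(I)\cap G^+$, where $I=p_0^jp$ for some $j$. So $L^2(\Lambda\backslash G)$ embeds in a sum of twists of $L^2(\Gamma(I)\backslash G)$ by characters of $G/G^+$. Thus its spherical constituents are tempered, apart from these $N$ characters, which occur once each. Therefore
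$$c(g)\le N/[\Gamma:\Lambda]+O(V(g)^{-2/5})=O(1/n).$$

*Short range.* Suppose $V(g)<\ell^{5(N-1)/2}$. By simple transitivity, we may write $x=\zeta_0z$, with $\zeta_0$ uniform in $\Lambda\backslash\Gamma$ and $z$ independent and Haar-random in $K$. There is a unique $\zeta\in\Gamma$ with $zgK=\zeta K$. It is nontrivial, it lies in $KgK$, and it does not depend on $p$.

The event defining $c(g)$ is $\zeta_0\zeta\zeta_0^{-1}\in\Lambda$. It requires $\zeta$ to fix a uniformly random point of $\mathbb P^{N-1}(\mathbb F_\ell)$. Hence
$$c(g)\le\mathbb E_z\operatorname{fix}_p(\zeta)/M,\tag{13}$$
where $\operatorname{fix}_p$ counts fixed points. Let $e_p\ge1$ be the largest dimension of an eigenspace of $\zeta$ modulo $p$, over the algebraic closure. Then $\operatorname{fix}_p(\zeta)\le2N\ell^{e_p-1}$. We claim that
$$\prod_{\deg p=m}\ell^{e_p(e_p-1)}\le V(g).\tag{14}$$

A lift of $\zeta$ to $\mathcal A$ is not central. Since $N$ is a prime different from $q$, the lift generates a separable extension of $\Bbbk$ of degree $N$. Its eigenvalues $\alpha_1,\dots,\alpha_N$ are thus distinct, and
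$$\Delta=\prod_{i\ne j}(1-\alpha_i/\alpha_j)$$
is a nonzero element of $\Bbbk$. We bound it at every place.

- At a place other than $y$, the element $\zeta$ lies in a compact group. So all $|\alpha_i/\alpha_j|=1$, and $|\Delta|\le1$.
- At $y$, we have $|\Delta|\le\prod_{i\ne j}\max(1,|\alpha_i/\alpha_j|)$. This product is the spectral radius of an exterior power of $\operatorname{Ad}\zeta$. It is at most the norm of that exterior power, which is at most $V(g)$ because $\zeta\in KgK$.
- At $p$, the number $\Delta$ is the sum of the principal minors of order $N^2-N$ of the integral operator $1-\operatorname{Ad}\zeta$ on $N\times N$ matrices. By the Jordan form, the centralizer of $\zeta$ modulo $p$ has dimension at least $e_p^2+N-e_p$. So the operator has rank at most $N^2-N-e_p(e_p-1)$ modulo $p$. Each of the minors is therefore divisible by $p^{e_p(e_p-1)}$.

The product formula now gives (14). In particular $e_p(e_p-1)<5(N-1)/2$, so $e_p-1\le2\sqrt N$. Since $n=\Theta(\ell^{N-1})$, inequality (13) gives the first bound.

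For $N=3$, (14) and $V(g)<\ell^5$ show that always $e_p\le2$, and that $e_p=2$ for at most two primes $p$ of degree $m$. There are at least $\ell/(2m)$ primes of that degree. So for every $z$,
$$\mathbb E_p\operatorname{fix}_p(\zeta)\le6+6\ell\cdot\frac{4m}{\ell}=O(\log n),$$
and (13) gives the second bound. ∎

### A.6 Proof of Lemma 6

The argument combines Garland's identity [Gar73] with a discrete form of Widman's hole-filling technique from elliptic regularity. Fix $r$ and $f$, and define
$$\omega(u,v)=(f(u)-f(v))\,\mathbf 1[uv\in X_r],\qquad\Delta_rf(u)=\mathbb E_{v\sim\pi_u}\,\omega(u,v).$$
The operator $\Delta_r$ is self-adjoint on $L^2(\pi)$, its spectrum lies in $[0,2]$, and $\mathcal E_r(f)=2\langle f,\Delta_rf\rangle$.

For $(u,v,w)=(v_1,v_2,v_3)$, let
$$T=\mathbb E\|\omega(u,v)+\omega(v,w)+\omega(w,u)\|^2.$$
Expand the square and apply (1) to $\omega(u,\cdot)$, which vanishes when $u\in B$. This gives
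$$T=3\mathcal E_r(f)-6\,\mathbb E\langle\omega(u,v),\omega(u,w)\rangle\ge(3-6\lambda)\mathcal E_r(f)-6\|\Delta_rf\|^2.$$

On the other hand, the sum inside $T$ vanishes when all three edges belong to $X_r$. Otherwise it has at most two nonzero terms, and $uvw\notin X_r$. Using (3) for the edges of $X_{r+1}$,
$$T\le6\,\mathbb E\big[\|\omega(u,v)\|^2\,\mathbf 1[uvw\notin X_r]\big]\le6\Big(\tfrac18\mathcal E_r(f)+\mathcal E_r(f)-\mathcal E_{r+1}(f)\Big).$$
Since $\lambda\le1/8$, the two estimates imply, for every $f$,
$$\mathcal E_{r+1}(f)\le\tfrac34\mathcal E_r(f)+\|\Delta_rf\|^2=\big\langle f,(\tfrac32\Delta_r+\Delta_r^2)f\big\rangle.$$

Define $f_{r+1}=(I-\Delta_r/2)f_r$. On $[0,2]$ we have $(1-x/2)^2(\frac32+x)\le\frac32$. Applying the last display to $f_{r+1}$ therefore gives
$$\mathcal E_{r+1}(f_{r+1})\le\tfrac32\langle f_r,\Delta_rf_r\rangle=\tfrac34\mathcal E_r(f_r).$$
Finally, $\|f_{r+1}-f_r\|^2=\frac14\|\Delta_rf_r\|^2\le\frac14\mathcal E_r(f_r)$. Summing the geometric series yields
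$$\|f_r-f_0\|\le\frac{\sqrt{\mathcal E_0(f_0)}}{2-\sqrt3}\le\sqrt{14\,\mathcal E_0(f_0)}.\qquad∎$$
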